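# Narrow Boolean Layers Are Lossy: The Sharp Capacity of Fully Connected XNOR Networks of Near-Input Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean Logic Deep Learning (BOLD) builds networks from neurons that count XNORs and compare the count with a threshold. Its authors leave the approximation capacity of these networks open. We determine this capacity, including the leading constant, for fully connected networks on $n$ Boolean inputs whose width is close to $n$ and which have no shortcuts and no full-precision layers.

We prove that there is an absolute constant $c>0$ with the following property. In any Boolean layer with at most $(1+c)n$ neurons, whatever its weights and thresholds, all but a fraction $(\sqrt{8/\pi}+o(1))/\sqrt n$ of the inputs receive an output shared by more than $2^{cn}$ inputs. The constant $\sqrt{8/\pi}$ is optimal. For widths between $n+5$ and $(1+c)n$ and unbounded depth, it follows that the VC dimension is $(\sqrt{8/\pi}+o(1))2^n/\sqrt n$. It also follows that the best accuracy that can be guaranteed for every target on uniform inputs is $1/2+(\sqrt{2/\pi}+o(1))/\sqrt n$. In contrast, width $n+2$ computes every function once zero weights are allowed. Our constant $c$ is not explicit.

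## 1 Introduction

Binary networks replace multiplication by XNOR and store one bit per weight and per activation [1]. BOLD [2] trains such networks by flipping their weights directly. Its basic neuron has Boolean inputs, Boolean weights and a threshold, with no scaling factor. Under XOR or XNOR logic, no weight can switch an input off.

The accuracy of these models depends strongly on their width. On ImageNet, BOLD reports 51.8% at the width of its full-precision baseline. With four times as many filters it reports 66.9%, or 70.0% with distillation. Widening uses up part of the energy saving, so one would like to know whether better weights could make it unnecessary. The authors of [2] list approximation capacity as an open question and ask for a counterpart of the universal approximation theorems.

For real weights, depth can replace almost all extra width: ReLU networks of width $n+1$ are universal [3]. Counting bits suggests that Boolean networks could behave in the same way. A layer of $n$ neurons has room for $n$ bits, and orthogonal weight vectors make its outputs almost pairwise independent. We show that no choice of weights achieves this.

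> **Summary:** A fully connected Boolean layer that is not wider than its Boolean input by a constant factor merges almost every input with exponentially many others. No training method and no subsequent layer can recover the loss.

**Contributions.**

- We prove that threshold layers of near-input width lose a constant fraction of the entropy of a uniform Boolean input whenever no weight dominates its neuron (Theorem 3.3). This covers real weights and Boolean convolutions of large fan-in.
- For fully connected Boolean layers of near-input width, we determine asymptotically how many inputs can escape this loss (Theorem 3.4). The optimum is attained by a layer whose weight vectors are almost parallel.
- For all-Boolean fully connected networks of near-input width and any depth, we obtain the VC dimension and the worst-case accuracy with their leading constants (Theorem 3.6). An asymptotically worst target is computed by a ternary network of width $n+2$ and polynomial depth.

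## 2 Can a Well-Designed Boolean Layer Keep Its Input?

Three lines of work bear on this question. The last two concern the binary perceptron. They apply to layers because $\operatorname{sign}\langle w,x\rangle$ is symmetric in $w$ and $x$: the examples play the role of the neurons, and the unknown weight vector plays the role of the input.

**① Universal approximation.** Yayla et al. [4] show that fully connected binarized networks with a real readout represent every function of $n$ bits, using $2^n$ hidden neurons. Harel et al. [5] memorize data with a nearly optimal number of binary weights. Their weights lie in $\{0,1\}$, so a neuron can ignore an input. Neither work treats $\pm1$ weights at width close to $n$.

**② Random layers.** Gardner and Derrida [6] and Lyuu and Rivin [7] show that $\alpha n$ random neurons identify almost every input when $\alpha>1.448$. Györgyi [8] predicted that the transition occurs near $1.245$, and Barbier et al. [9] proved the underlying entropy formula for matrices with independent entries. These results concern typical matrices and do not constrain trained or designed ones.

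**③ Designed layers.** The closest work is by Mertens and Engel [10]. They study the largest number of output patterns over all $\pm1$ matrices and stress that atypical matrices determine it. They find a bijective layer for $n=7$ and obtain good small examples from Hadamard matrices. Their general upper bound is the trivial one, $2^n$.

| Work | Matrices covered | Neurons | Conclusion |
|---|---|---|---|
| [6, 7] | random | $1.45n$ | almost all inputs are identified |
| [8, 9] | random | below about $1.24n$ | linear entropy loss |
| [10] | all $\pm1$ | any | at most $2^n$ outputs, attained at $n=7$ |
| This paper | all $\pm1$, any thresholds | $n$ to $(1+c)n$ | maximum of $(\sqrt{8/\pi}+o(1))2^n/\sqrt n$ outputs |

**Summary.** We know of no earlier result that excludes an almost injective $\pm1$ layer with $n$ neurons. Such a result must cover orthogonal matrices, matrices that are close to rank one, and all mixtures of the two.

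## 3 Main Results

### 3.1 Layers and Cells

Write $\mathbb B=\{-1,+1\}$, with $+1$ for TRUE. Put $\operatorname{sign}(s)=+1$ for $s\ge0$ and $-1$ otherwise. Throughout, $U$ is uniform on $\mathbb B^n$, $H$ is entropy in bits, and $\log$ has base 2.

The number of true XNORs between $w,x\in\mathbb B^n$ is $(n+\langle w,x\rangle)/2$. The next definition therefore includes the XOR and XNOR layers of [2], together with any bias or frozen batch normalization.

**Definition 3.1.** A *Boolean layer* is a map $F(x)=\operatorname{sign}(Wx-t)$ on $\mathbb B^n$, where $W\in\mathbb B^{m\times n}$ and $t\in\mathbb R^m$. The *cell* of $x$ is $F^{-1}(F(x))$. We write $\mathcal N(n,m)$ for the set of functions $\mathbb B^n\to\mathbb B$ obtained by composing any number of Boolean layers, each with at most $m$ neurons.

Set
$$
C_n=\binom{n+1}{\lfloor n/2\rfloor+1}=\Big(\sqrt{8/\pi}+o(1)\Big)\frac{2^n}{\sqrt n}.
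$$

**Example 3.2.** Let $n\ge3$ and $k=\lfloor n/2\rfloor$. Let $\Omega$ be the set of inputs with $k$ or $k+1$ true coordinates, so that $|\Omega|=C_n$. Define
$$
F_j(x)=\operatorname{sign}\Big(2x_j-\sum_i x_i+2k+1-n\Big),\qquad 1\le j\le n .
$$
All weights are $\pm1$. On $\Omega$ the argument equals $2x_j\pm1$, so $F(x)=x$. Outside $\Omega$, all outputs are equal to each other. This layer therefore has $C_n$ cells of size one. Its weight vectors also appear in [10].

### 3.2 Information Loss in One Layer

The first result holds for real weights. Call a matrix *$\eta$-regular* if every row has Euclidean norm 1 and every entry has absolute value at most $\eta$.

**Theorem 3.3.** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. If $B\in\mathbb R^{m\times n}$ is $\varepsilon_0$-regular and $m\le(1+\varepsilon_0)n$, then for every $t\in\mathbb R^m$,*
$$
H(\operatorname{sign}(BU-t))\le(1-\varepsilon_0)n .
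$$

After rescaling the rows, this applies to any layer in which each neuron has $\pm1$ weights on at least $\varepsilon_0^{-2}$ inputs and reads no others. Boolean convolutions of large fan-in are an example.

The proof is in Appendix A. It sends the output $Y$ back through the transposed weights and examines $U_i(B^\top Y)_i$. If $Y$ had almost full entropy, this quantity would be almost half-normal. Flipping $U_i$ shows that it is almost symmetric about its mean, which a half-normal variable is not.

Example 3.2 shows that a small set of inputs can avoid the loss entirely. Our main theorem says that its size cannot be improved.

**Theorem 3.4.** *There is an absolute constant $c\in(0,1)$ such that, in every Boolean layer with $n$ inputs and $m\le(1+c)n$ neurons, at most $(1+o(1))C_n$ inputs lie in cells of size at most $2^{cn}$. The $o(1)$ term depends only on $n$.*

The proof is in Appendix B. It first shows that a layer with many small cells has a linear number of almost parallel rows. These rows then confine almost all of the inputs in small cells to two level sets of one linear form, once $o(n)$ coordinates are fixed.

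At most $2^{(1-c)n}$ cells have size above $2^{cn}$. Together with Example 3.2, this gives the following.

**Corollary 3.5.** *For $n\le m\le(1+c)n$, the largest number of distinct outputs of a Boolean layer with $m$ neurons is $(1+o(1))C_n$.*

For odd $n$, Example 3.2 has zero thresholds. Corollary 3.5 thus also determines asymptotically, in this range, the growth function of the binary perceptron studied in [10].

### 3.3 Capacity of Deep Networks

Following [11], the capacity of a class is the logarithm of the number of functions in it. A *ternary* network is defined as in Definition 3.1, with weights in $\{-1,0,1\}$.

**Theorem 3.6.** *Let $n+5\le m\le(1+c)n$, with $c$ as in Theorem 3.4.*

1. *The capacity and the VC dimension of $\mathcal N(n,m)$ both equal $(\sqrt{8/\pi}+o(1))\,2^n/\sqrt n$.*
2. *The worst-case accuracy is*
$$
\min_{f:\mathbb B^n\to\mathbb B}\ \max_{g\in\mathcal N(n,m)}\mathbb P\big(g(U)=f(U)\big)=\frac12+\frac{\sqrt{2/\pi}+o(1)}{\sqrt n}.
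$$
3. *The upper bound in (2) holds for a target $f$ that is computed exactly by a ternary network of width $n+2$ and depth polynomial in $n$.*

*The upper bounds in (1)–(3) remain true if everything after the first Boolean layer is replaced by an arbitrary function of its output.*

The proof is in Appendix C.

**Remark 3.7.** Some restriction on the width is necessary. By [7], for $\lceil1.45n\rceil$ uniformly random rows and $t=0$, the expected number of other inputs in the cell of a given input tends to zero. Hence $c<0.45$. Adding the negation of each neuron makes the number of true outputs constant. The construction of Appendix C.1 then gives accuracy $1-o(1)$ for every target at width $3n$. A constant-factor widening thus separates chance-level accuracy from almost perfect accuracy.

## 4 Conclusions

For fully connected all-Boolean networks on Boolean inputs, widening by a constant factor is necessary for universal approximation. Neither depth nor a better optimizer can replace it. Up to width $(1+c)n$, the asymptotically best strategy is to copy two middle slices of the cube and give up on the remaining inputs. Allowing the weight zero removes the obstruction.

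**Limitations.** The constant $c$ comes from a compactness argument, so the results give no numerical bound at a given $n$. The accuracy statements concern worst-case targets and uniform inputs. The experiments of [2] use natural data and a full-precision first layer, and we do not claim to explain their accuracies. In such a model, our bound on the number of outputs still applies to each fully connected Boolean layer of near-input width, but Theorem 3.6 does not apply.

# Appendix

## A Details of the Entropy Bound

### A.1 Tools and Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_i$ for column $i$ of a matrix $A$. Let $G$ be a standard Gaussian, let $\kappa=\mathbb E|G|=\sqrt{2/\pi}$, and let $h$ be the binary entropy function. We use three standard facts.

- **(T1) Berry–Esseen [12].** For $b\in\mathbb R^n$ and 1-Lipschitz $\phi$, we have $\mathbb E\phi(\langle b,U\rangle)=\mathbb E\phi(\|b\|G)+O(\|b\|_\infty)$. If $\|b\|=1$, the distribution functions of $\langle b,U\rangle$ and $G$ differ by $O(\|b\|_\infty)$.
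- **(T2) Fano.** Suppose that a vector $Y$ of at most $2n$ bits can be guessed from $Z$ with at most $\delta n$ wrong bits in expectation, where $\delta\le1$. Then $H(Y\mid Z)\le2n\,h(\delta/2)$.
- **(T3) Pinsker.** A random sign with mean $\mu$ has entropy at most $1-\mu^2/2$.

The next lemma uses Marton's sequential coupling [13].

**Lemma A.1.** *Let $X\in\mathbb B^n$ be random with $H(X)\ge n-D$. It can be coupled with $U$ so that, for every matrix $A$ with $n$ columns,*
$$
\mathbb E\|A(X-U)\|^2\le4\|A\|^2D+6\|A\|\,\|A\|_F\sqrt D .
$$

*Proof.* Let $\mu_i=\mathbb E[X_i\mid X_1,\dots,X_{i-1}]$. The chain rule and (T3) give $\mathbb E\|\mu\|^2\le2D$.

Take independent uniform variables $\omega_i\in[0,1]$. Successively set $X_i=1$ if and only if $\omega_i\le(1+\mu_i)/2$, and $U_i=1$ if and only if $\omega_i\le1/2$. The variables $\xi_i=X_i-U_i-\mu_i$ are martingale differences with $\mathbb E\xi_i^2\le2\mathbb E|\mu_i|$. Hence
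$$
\mathbb E\|A\xi\|^2\le2\sum_i\|A_i\|^2\,\mathbb E|\mu_i|\le2\|A\|\,\|A\|_F\sqrt{2D}.
$$
Combine this with $\mathbb E\|A\mu\|^2\le2D\|A\|^2$ and $X-U=\mu+\xi$. ∎

### A.2 Proof of Theorem 3.3

Suppose that the theorem fails. Then there is a sequence of $\eta$-regular matrices with $\eta\to0$ and $m\le(1+\eta)n$, and of thresholds, such that $Y=\operatorname{sign}(BU-t)$ satisfies $H(Y)>(1-\eta)n$. All limits below are taken along this sequence. We have $n\ge\eta^{-2}\to\infty$, $m=n+o(n)$ and $H(Y)=m-o(n)$. Write $b_j$ for row $j$ of $B$, and put $Z_j=\langle b_j,U\rangle$.

**Step 1: removing the thresholds.** Subadditivity of entropy, (T3) and Cauchy–Schwarz give $\sum_j|\mathbb P(Z_j\ge t_j)-1/2|=o(n)$. By (T1), $\mathbb P(Z_j\ge0)=1/2+O(\eta)$. The events $\{Z_j\ge t_j\}$ and $\{Z_j\ge0\}$ are nested, so replacing $t$ by $0$ changes $o(n)$ outputs in expectation. By (T2), we may assume that $t=0$ and still have $H(Y)=m-o(n)$.

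Apply Lemma A.1 to $Y$ with the identity matrix. On an extension of the probability space, we obtain a uniform $Y'\in\mathbb B^m$ such that
$$
\mathbb E\|Y-Y'\|^2=o(n). \tag{1}
$$

**Step 2: input–output correlations.** We claim that
$$
\|\mathbb E[YU^\top]-\kappa B\|_F=o(\sqrt n). \tag{2}
$$
This is a known property of regular halfspaces (see [14]). We include a proof because the same smoothing is needed in Step 5.

Fix $\lambda>0$ and put $\psi(s)=\tanh(\lambda s)$. Define $\delta_\lambda\ge0$ by $\delta_\lambda^2=\mathbb E(\operatorname{sign}G-\psi(G))^2$, and let $\kappa_\lambda=\mathbb E\psi'(G)=\mathbb E[G\psi(G)]$. Then $|\kappa_\lambda-\kappa|\le\delta_\lambda$, and $\delta_\lambda\to0$ as $\lambda\to\infty$. By (T1), uniformly in $j$,
$$
\mathbb E(Y_j-\psi(Z_j))^2=\delta_\lambda^2+o(1),\qquad \mathbb E\psi'(Z_j)=\kappa_\lambda+o(1). \tag{3}
$$
Flipping $U_i$ replaces $Z_j$ by $Z_j-2B_{ji}U_i$, and Taylor's formula gives
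$$
U_i\big(\psi(Z_j)-\psi(Z_j-2B_{ji}U_i)\big)=2B_{ji}\psi'(Z_j)+O_\lambda(B_{ji}^2). \tag{4}
$$
The left side has mean $2\mathbb E[U_i\psi(Z_j)]$. Thus $\|\mathbb E[U\psi(Z_j)]-\kappa_\lambda b_j\|=o(1)$. Bessel's inequality and (3) now give $\|\mathbb E[UY_j]-\kappa b_j\|\le2\delta_\lambda+o(1)$, uniformly in $j$. Since $\lambda$ is arbitrary, (2) follows.

**Step 3: large singular values are negligible.** Use the singular value decomposition to write $B=B'+B''$, where $B''$ collects the singular values above 2. Then $\|B'\|\le2$. Let $Q$ be the orthogonal projection onto the column space of $B''$. We have $QB=B''$ and $\operatorname{rank}Q\le\|B''\|_F^2/4$.

By (2), Bessel's inequality, (1) and the identity $\mathbb E\|QY'\|^2=\operatorname{rank}Q$,
$$
\kappa\|B''\|_F-o(\sqrt n)\le\|\mathbb E[QYU^\top]\|_F\le\big(\mathbb E\|QY\|^2\big)^{1/2}\le\tfrac12\|B''\|_F+o(\sqrt n).
$$
Since $\kappa>1/2$, we conclude that
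$$
\|B''\|_F=o(\sqrt n). \tag{5}
$$

**Step 4: the returned signal is half-normal.** Define $V(u)=B'^\top\operatorname{sign}(Bu)$ and $V=V(U)$. Let $\gamma_i=\|B_i\|$, so that $\sum_i\gamma_i^2=m$. By (1) and (5), $\mathbb E\|V-B^\top Y'\|^2=o(n)$. Applying (T1) to the columns of $B$ gives, for every fixed Lipschitz $\phi$,
$$
\sum_i\mathbb E\phi(V_i)=\sum_i\mathbb E\phi(\gamma_iG)+o(n). \tag{6}
$$
We also have $\langle U,V\rangle=\sum_j|Z_j|-\langle B''U,Y\rangle$. By (T1), (5) and (6),
$$
\kappa m+o(n)=\mathbb E\langle U,V\rangle\le\sum_i\mathbb E|V_i|=\kappa\sum_i\gamma_i+o(n)\le\kappa\sqrt{nm}+o(n).
$$
Both ends equal $\kappa n+o(n)$. Therefore
$$
\sum_i(\gamma_i-1)^2=o(n),\qquad \sum_i\mathbb E\big(|V_i|-U_iV_i\big)=o(n). \tag{7}
$$
Let $I$ be uniform on $[n]$ and independent of $U$. By (6) and (7), the variable $\Lambda=U_IV_I(U)$ converges in law to $|G|$.

**Step 5: the returned signal is symmetric.** Let $U^{(i)}$ be $U$ with coordinate $i$ flipped, and put $\Lambda'=-U_IV_I(U^{(I)})$. The pairs $(I,U^{(I)})$ and $(I,U)$ have the same law, so $\Lambda'$ and $\Lambda$ have the same law. We show that
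$$
\Lambda+\Lambda'\to2\kappa\quad\text{in probability.} \tag{8}
$$

Fix $\lambda$ and let $\tilde V(u)=B'^\top\psi(Bu)$, with $\psi$ applied coordinatewise. By (3) and $\|B'\|\le2$, replacing $V$ by $\tilde V$ changes each of $\Lambda$ and $\Lambda'$ by at most $2\delta_\lambda+o(1)$ in $L^1$. Multiplying (4) by $B'_{ji}$ and summing over $j$ gives
$$
U_i\big(\tilde V_i(U)-\tilde V_i(U^{(i)})\big)=2\beta_i+O_\lambda\big(\gamma_i\|B''_i\|+\eta\gamma_i\big),
\qquad \beta_i=\sum_jB_{ji}^2\,\psi'(Z_j).
$$
By (5), the error term has average $o(1)$ over $i$. To prove (8), it thus suffices to show that $\beta_I\to\kappa_\lambda$ in probability, and then to let $\lambda\to\infty$.

By (3), $\mathbb E\beta_i=\gamma_i^2(\kappa_\lambda+o(1))$. To bound the variance, we use
$$
\big|\operatorname{Cov}(\psi'(Z_j),\psi'(Z_k))\big|=O_\lambda\big(|\langle b_j,b_k\rangle|+\eta\big).
$$
Indeed, replacing the coordinates of $U$ by Gaussians one at a time changes this covariance by $O_\lambda\big(\sum_i(|B_{ji}|+|B_{ki}|)^3\big)=O_\lambda(\eta)$. For Gaussians, the Hermite expansion bounds it by $|\langle b_j,b_k\rangle|\operatorname{Var}\psi'(G)$.

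Now $BB^\top=B'B'^\top+B''B''^\top$. The rows of $B'B'^\top$ have norm at most 4, and the rows $b''_j$ of $B''$ have norm at most 1. Hence
$$
\sum_kB_{ki}^2\,|\langle b_j,b_k\rangle|\le4\eta\gamma_i+\gamma_i^2\|b''_j\|.
$$
Multiply by $B_{ji}^2$ and sum over $j$ and over the indices $i$ with $\gamma_i\le2$. Using (5), we get
$$
\sum_{i:\gamma_i\le2}\operatorname{Var}\beta_i=O_\lambda\Big(\eta n+\sum_j\|b''_j\|\Big)=o(n).
$$
By (7), $\gamma_I\to1$ in probability. Thus $\beta_I\to\kappa_\lambda$ in probability, which proves (8).

Finally, $\mathbb P(\Lambda>2\kappa+1)$ has a positive limit by Step 4. On this event, either $\Lambda'<-1/2$ or $\Lambda+\Lambda'>2\kappa+1/2$. The first has probability $o(1)$ by Step 4, and the second has probability $o(1)$ by (8). This is a contradiction. ∎

## B Details of the Sharp Bound

### B.1 Setting and a Low-Rank Lemma

Fix a constant $\varepsilon\in(0,\varepsilon_0]$, to be chosen in B.2. Throughout, $n$ is sufficiently large in terms of $\varepsilon$.

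Let $F$ be a Boolean layer with rows $w_j$ and $m\le2n$ neurons, and write $\ell_j(x)=\langle w_j,x\rangle-t_j$. Let $X$ be uniform on a set of at least $2^n/\sqrt n$ inputs. Then
$$
\mathbb P(X\in\cdot)\le\sqrt n\;\mathbb P(U\in\cdot),\qquad H(X)\ge n-\tfrac12\log n. \tag{9}
$$

Under $X$, a pre-activation can be much smaller than $\sqrt n$, so each row needs its own scale. Let $\sigma_j$ be the least $\sigma\ge0$ such that $\mathbb P(|\ell_j(X)|\le\sigma)\ge\varepsilon$. With $\mathcal E_j=\{x:|\ell_j(x)|\le\sigma_j\}$, we have
$$
\mathbb P(X\in\mathcal E_j)\ge\varepsilon,\qquad \mathbb P(|\ell_j(X)|<\sigma_j)\le\varepsilon. \tag{10}
$$
Call row $j$ *tight* if $\sigma_j\le n^{0.01}$, and *loose* otherwise. For a loose row, put $a_j=w_j/\sigma_j$.

**Lemma B.1.** *There are a constant $L=L(\varepsilon)$ and a subspace $\mathcal V_0$ of dimension $O_\varepsilon(\log n)$ such that all but at most $\varepsilon m$ loose rows satisfy $\operatorname{dist}(a_j,\mathcal V_0)\le L$.*

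*Proof.* We may assume that loose rows exist. Let $r=\lceil\ln n\rceil$ and $L=e^{3/2}2^{2/\varepsilon^2}$.

Consider $r$ loose rows such that each $a_j$ is at distance more than $L$ from the span of the preceding ones. Let $A$ be the matrix of these vectors, so that $\det(AA^\top)\ge L^{2r}$. Let $z$ have entries $t_j/\sigma_j$, and let $g$ be a standard Gaussian vector in $\mathbb R^r$. As in the Fourier method of Halász [15],
$$
\mathbb P\Big(U\in\bigcap_j\mathcal E_j\Big)\le e^{r/2}\,\mathbb E\,e^{-\|AU-z\|^2/2}\le e^{r/2}\,\mathbb E\prod_i|\cos\langle g,A_i\rangle| .
$$
The event $\|g\|_1>n^{0.01}$ has probability smaller than every power of $n$. Outside this event, $|\langle g,A_i\rangle|\le1$ for all $i$, and we can use $|\cos s|\le e^{-s^2/2}$. Since
$$
\mathbb E\,e^{-\|A^\top g\|^2/2}=\det(I+AA^\top)^{-1/2}\le L^{-r},
$$
we obtain
$$
\mathbb P\Big(U\in\bigcap_j\mathcal E_j\Big)\le2(\sqrt e/L)^r. \tag{11}
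$$

Now draw $R=\lceil2r/\varepsilon^2\rceil$ loose rows uniformly, independently of each other and of $X$. Call a draw $j$ a *hit* if $X\in\mathcal E_j$ and $a_j$ is at distance more than $L$ from the span of the earlier draws. Condition on the draws. By (9), (11) and a union bound, the probability of at least $r$ hits is at most
$$
\sqrt n\,2^R\cdot2(\sqrt e/L)^r\le4/\sqrt n .
$$
The expected number of hits is therefore at most $r+4R/\sqrt n\le\varepsilon^2R$.

Hence there are a draw and a choice of the earlier draws for which the conditional probability of a hit is at most $\varepsilon^2$. Let $\mathcal V_0$ be the span of those earlier draws. By (10), this conditional probability is at least $\varepsilon$ times the fraction of loose rows at distance more than $L$ from $\mathcal V_0$. That fraction is thus at most $\varepsilon$. ∎

### B.2 High Entropy Forces Almost Parallel Rows

**Proposition B.2.** *There are absolute constants $c_1\in(0,1)$ and $K$ such that the following holds for large $n$. Let $F$ and $X$ be as in B.1, with $m\le(1+c_1)n$ and $H(F(X))\ge(1-c_1)n$. Then there are a vector $u\in\mathbb B^n$, a set $T\subseteq[n]$ with $|T|\le n^{0.995}$, a set $J$ of at least $c_1n$ rows, and sets $E_j\subseteq[n]\setminus T$ for $j\in J$, such that:*

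1. *outside $T$, the row $w_j$ differs from one of $\pm u$ exactly on $E_j$;*
2. *$|E_j|\le K$, and each coordinate belongs to at most $n^{0.2}$ of the sets $E_j$.*

*Proof.* Put $K=\lceil\varepsilon^{-2}\rceil$ and $c_1=\varepsilon^2/2$. We show that if the conclusion fails, then $F(X)$ is close to the output of a regular layer once $o(n)$ bits are revealed.

**Step 1: loose rows.** Discard the at most $\varepsilon m$ exceptional rows of Lemma B.1. Let $A$ be the matrix of the remaining vectors $a_j$. Its restriction to $\mathcal V_0^\perp$ has squared Frobenius norm at most $2L^2n$. Let $s_1\ge s_2\ge\cdots$ be the singular values of this restriction, padded with zeros, and let $v_1,v_2,\dots$ be a corresponding orthonormal basis of $\mathcal V_0^\perp$. Then $s_i^2\le2L^2n/i$.

We use the pigeonhole step from the spectral proof of the regularity lemma [16]. Put $r_k=\lceil\log n\rceil^{3k}$. For some $k$ with $1\le k\le\lceil2L^2/\varepsilon\rceil$,
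$$
\sum_{r_k<i\le r_{k+1}}s_i^2\le\varepsilon n .
$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V_0+\operatorname{span}(v_1,\dots,v_{r_k})$. Define $\Pi^+$ in the same way with $r_{k+1}$. Their ranks are at most $2r_k$ and $2r_{k+1}$. Write
$$
A=A\Pi+M+N,\qquad M=A(\Pi^+-\Pi),\qquad N=A(I-\Pi^+).
$$
Then
$$
\|M\|_F^2\le\varepsilon n,\qquad \|M\|^2\le2L^2n/r_k,\qquad \|N\|^2\le2L^2n/r_{k+1}. \tag{12}
$$
Let $T_1=\{i:\Pi^+_{ii}>n^{-0.99}\}$. Taking the trace gives $|T_1|\le2r_{k+1}n^{0.99}$. For $i\notin T_1$,
$$
|N_{ji}|\le n^{-0.01}+\|a_j\|\sqrt{\Pi^+_{ii}}\le2n^{-0.005}. \tag{13}
$$

**Step 2: tight rows.** Call two rows *far* if they agree in more than $n^{0.1}$ coordinates and also disagree in more than $n^{0.1}$ coordinates.

Let $j$ and $j'$ be far tight rows. Sum $w_{ji}U_i$ separately over their agreement set and their disagreement set. The event $\mathcal E_j\cap\mathcal E_{j'}$ confines each of these two independent sums to an interval of length $2n^{0.01}$. A sum of $d$ uniform signs has atoms of mass at most $d^{-1/2}$, and one of the two sets has size at least $n/2$. By (9),
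$$
\mathbb P(X\in\mathcal E_j\cap\mathcal E_{j'})=O\big(n^{1/2}\,n^{0.02}\,n^{-1/2}\,n^{-0.05}\big)=o(1).
$$
By (10) and the Bonferroni inequality, there cannot be $\lceil2/\varepsilon\rceil$ pairwise far tight rows.

Choose a maximal family of pairwise far tight rows, and call its members *centers*. There are at most $2/\varepsilon$ of them. Every tight row $w_j$ differs from a center, or from its negative, on a set $E_j^0$ of at most $n^{0.1}$ coordinates.

Let $T_2$ be the set of coordinates that belong to more than $n^{0.2}$ of the sets $E_j^0$. Then $|T_2|\le2n^{0.9}$. Put $T=T_1\cup T_2$ and $E_j=E_j^0\setminus T$. For large $n$ we have $|T|\le n^{0.995}$.

If at least $\varepsilon n$ tight rows have $|E_j|\le K$, then at least $c_1n$ of them share a center, and the proposition holds. Assume that there are fewer, and discard them. We derive a contradiction.

**Step 3: side information.** Let $\Theta$ consist of:

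- the coordinates $X_T$;
- the values $\langle u,X\rangle$ for all centers $u$;
- the coordinates of $\Pi X$ in an orthonormal basis of the range of $\Pi$, rounded to multiples of $n^{-2}$.

Then $H(\Theta)\le|T|+O_\varepsilon(r_k\log n)=o(n)$. Since $\Theta$ is a function of $X$ that includes $X_T$, (9) gives
$$
(n-|T|)-H(X_{[n]\setminus T}\mid\Theta)=O_\varepsilon(r_k\log n). \tag{14}
$$

**Step 4: a regular layer.** For a remaining tight row, let $b_j$ equal $w_j/\sqrt{|E_j|}$ on $E_j$ and zero elsewhere. Since $w_j=\pm u+2w_j\mathbf 1_{E_j^0}$ for a center $u$, we have exactly
$$
F_j(X)=\operatorname{sign}(\langle b_j,X\rangle-\theta_j),
$$
where $\theta_j$ is a function of $\Theta$. The entries of $b_j$ have absolute value at most $K^{-1/2}\le\varepsilon$. By Cauchy–Schwarz and the choice of $T_2$, the matrix of these rows has squared operator norm at most $n^{0.2}$.

For a remaining loose row, let $\nu_j$ be row $j$ of $N$ with the coordinates in $T$ set to zero. Then
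$$
\ell_j(X)/\sigma_j=\langle\nu_j,X\rangle-\theta'_j+(MX)_j+\rho_j,
$$
where $\theta'_j$ is a function of $\Theta$ and the rounding error satisfies $|\rho_j|\le1/n$.

Call the row *short* if $\|\nu_j\|^2\le\varepsilon$, and *long* otherwise. For a short row, guess $F_j(X)$ to be $\operatorname{sign}(-\theta'_j)$. For a long row, put $b_j=\nu_j/\|\nu_j\|$ and $\theta_j=\theta'_j/\|\nu_j\|$, and guess $\operatorname{sign}(\langle b_j,X\rangle-\theta_j)$.

Let $M'$ be obtained from $M$ by adding $\nu_j$ to each short row $j$. A guess can be wrong only if $|\ell_j(X)|<\sigma_j$ or $|(M'X)_j|\ge1/2$. By (12), $\|M'\|_F^2\le6\varepsilon n$ and $\|M'\|^2=O_\varepsilon(n/\log^3n)$. Lemma A.1 and (9) then give
$$
\mathbb E\|M'X\|^2\le12\varepsilon n+o(n).
$$
By (10) and Markov's inequality, the expected number of wrong guesses is $O(\varepsilon n)$. Here and below, the constant in $O(\varepsilon n)$ is absolute.

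Collect the vectors $b_j$ of the remaining tight rows and of the long rows into a matrix $B$. Using (13) for the long rows, we see that $B$ is $\varepsilon$-regular. It vanishes on the columns in $T$, and
$$
\|B\|^2\le n^{0.2}+\|N\|^2/\varepsilon=O_\varepsilon(n/r_{k+1}). \tag{15}
$$

**Step 5: passing to a uniform input.** Conditionally on $\Theta$, apply Lemma A.1 to $X_{[n]\setminus T}$, and fill the coordinates in $T$ with fresh uniform signs. This produces a uniform $U$ independent of $\Theta$. The product of the bounds (14) and (15) is $O_\varepsilon(n/\log^2n)$, and $\|B\|_F^2\le2n$. Averaging over $\Theta$ with Jensen's inequality gives
$$
\mathbb E\|B(X-U)\|^2=o(n).
$$

Put $Y^*=\operatorname{sign}(BU-\theta)$. Its coordinate $j$ can differ from $\operatorname{sign}(\langle b_j,X\rangle-\theta_j)$ only if $|\langle b_j,U\rangle-\theta_j|\le\varepsilon$ or $|\langle b_j,X-U\rangle|\ge\varepsilon$. By (T1) and Markov's inequality, this happens for $O(\varepsilon n)$ rows in expectation.

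At most $3\varepsilon n$ rows were discarded. Thus $F(X)$ can be guessed from $(\Theta,Y^*)$ with $O(\varepsilon n)$ wrong bits in expectation. Theorem 3.3 gives $H(Y^*\mid\Theta)\le(1-\varepsilon_0)n$. By (T2),
$$
H(F(X))\le H(\Theta)+H(Y^*\mid\Theta)+H(F(X)\mid\Theta,Y^*)\le o(n)+(1-\varepsilon_0)n+2n\,h(O(\varepsilon)).
$$
Choose $\varepsilon$, depending only on $\varepsilon_0$, so small that the right side is at most $(1-\varepsilon_0/2)n$ for large $n$. Since $c_1<\varepsilon_0/2$, this contradicts the hypothesis. ∎

### B.3 Proof of Theorem 3.4

Put $\alpha=2^{-K}c_1/6$ and $c=\min(c_1/2,\alpha^2/8)$. Let $S$ be the set of inputs whose cell has size at most $2^{cn}$. If $|S|<2^n/\sqrt n$, there is nothing to prove. Otherwise, for $X$ uniform on $S$ and large $n$,
$$
H(F(X))\ge\log|S|-cn\ge(1-c_1)n .
$$
Take $u,T,J$ and the sets $E_j$ from Proposition B.2, and let $n'=n-|T|$.

The *class* of an input $x$ is the pair $(z,s)$, where $z=x_T$ and $s=\sum_{i\notin T}u_ix_i$. On this class, neuron $j\in J$ agrees with
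$$
f_j^{z,s}(x)=\operatorname{sign}\Big(2\sum_{i\in E_j}w_{ji}x_i\pm s+\sum_{i\in T}w_{ji}z_i-t_j\Big),
$$
where the sign in front of $s$ depends only on $j$. For fixed $(z,s)$, regard $f_j^{z,s}$ as a function on the whole cube that depends only on $x_{E_j}$. Call $j$ *balanced* at $(z,s)$ if $\mathbb Ef_j^{z,s}(U)=0$. Call the class *good* if more than $2|J|/3$ rows of $J$ are balanced at it.

**Good classes.** The set of real $\theta$ with $\mathbb P(2\sum_{i\in E_j}w_{ji}U_i\ge\theta)=1/2$ is $(-2,2]$ when $|E_j|$ is odd, and is empty when $|E_j|$ is even. The possible values of $s$ are spaced by 2. For fixed $z$, each row is therefore balanced at no more than two values of $s$. Three good values of $s$ would give more than $2|J|$ balanced pairs $(j,s)$, so each $z$ has at most two good classes. The number of inputs in good classes is at most
$$
2^{|T|}\cdot2\binom{n'}{\lfloor n'/2\rfloor}=(1+o(1))C_n .
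$$

**Other classes.** Fix a class $(z,s)$ that is not good. Let $J'$ be the set of its unbalanced rows, so that $|J'|\ge c_1n/3$. For $j\in J'$, the mean $\mathbb Ef_j^{z,s}(U)$ is a nonzero multiple of $2^{-K}$. Let $e_j$ be its sign, and put $\Phi=\sum_{j\in J'}e_jf_j^{z,s}$.

Then $\mathbb E\Phi(U)\ge2\alpha n$. The function $\Phi$ does not depend on $x_T$, and flipping one coordinate changes it by at most $2n^{0.2}$. By McDiarmid's inequality, at most $2^{n'}e^{-\alpha^2n^{0.6}/2}$ inputs with $x_T=z$ satisfy $\Phi(x)<\alpha n$.

Every other input of the class has its output in the set
$$
\Big\{y\in\mathbb B^m:\sum_{j\in J'}e_jy_j\ge\alpha n\Big\}.
$$
By Hoeffding's inequality, this set has at most $2^me^{-\alpha^2n/4}$ elements. Each of them has at most $2^{cn}$ preimages in $S$.

There are at most $(n+1)2^{|T|}$ classes. The number of inputs of $S$ outside good classes is thus at most
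$$
(n+1)2^n\Big(e^{-\alpha^2n^{0.6}/2}+2^{|T|+2cn}e^{-\alpha^2n/4}\Big)=o(C_n),
$$
by the choice of $c$. Adding the two counts proves the theorem. ∎

## C Details of the Network Bounds

This appendix proves Theorem 3.6.

### C.1 Construction

Suppose that the input $y$ of a layer has a fixed number of true coordinates. A neuron with weights $+1$ on a set $P$ and $-1$ elsewhere then has pre-activation $2\sum_{i\in P}y_i$ plus a constant. With a suitable threshold, it computes the AND or the OR of the coordinates in $P$, and in particular it can copy a coordinate. With the opposite weights, it computes the negation.

Fix a target $f$, and let $k$ and $\Omega$ be as in Example 3.2. The first layer has $n+5$ neurons:

- the $n$ neurons of Example 3.2;
- one neuron that is true if and only if $x$ has at most $k$ true coordinates;
- four constant neurons $(a,\bar a,e,\bar e)=(-1,1,-1,1)$.

On $\Omega$, the first $n+1$ outputs determine $x$, and exactly $k+1$ of them are true.

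For each $x^*\in\Omega$ with $f(x^*)=1$, append a layer that does the following. It copies the first $n+1$ coordinates and replaces $a$ by $a\vee e$. It sets $e$ to the AND of the $k+1$ coordinates, among the first $n+1$, that are true for $x^*$. It sets $\bar a$ and $\bar e$ to the negations of the new $a$ and $e$. On $\Omega$, the number of true coordinates stays equal to $k+3$, and the new $e$ is true if and only if $x=x^*$.

Append one more layer that replaces $a$ by $a\vee e$, updates $\bar a$, and copies the rest. Now $a=f(x)$ for all $x\in\Omega$.

Let $\Sigma$ be the sum of the $n+5$ coordinates of this last layer. On $\Omega$ it equals $\Sigma_0=2k+1-n\in\{0,1\}$. Both
$$
\operatorname{sign}\big(2a-(\Sigma-\Sigma_0)\big)\qquad\text{and}\qquad\operatorname{sign}\big(-2\bar a+(\Sigma-\Sigma_0)\big)
$$
are Boolean neurons, and both output $f(x)$ on $\Omega$. Hence $\mathcal N(n,n+5)$ shatters $\Omega$, and its VC dimension and capacity are at least $C_n$.

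Outside $\Omega$, the first $n$ coordinates are all equal after the first layer. They remain equal to each other in later layers, because their copying neurons then have equal pre-activations. Thus $|\Sigma-\Sigma_0|\ge n-6$, and for $n\ge9$ the two output neurons disagree at every input outside $\Omega$. One of them is correct on at least half of these inputs. Its accuracy is at least
$$
\frac12+\frac{C_n}{2^{n+1}}=\frac12+\frac{\sqrt{2/\pi}+o(1)}{\sqrt n}.
$$

### C.2 Counting Functions

A Boolean neuron on $n$ inputs computes one of at most $2^n(n+2)$ functions. For large $n$, there are therefore at most $2^{3n^2}$ first layers with at most $(1+c)n$ neurons. By Theorem 3.4, each has at most $(1+o(1))C_n+2^{(1-c)n}$ cells. The network is constant on each cell, whatever follows the first layer. Hence
$$
\log|\mathcal N(n,m)|\le3n^2+(1+o(1))C_n=(1+o(1))C_n .
$$
The VC dimension is at most the capacity. Together with C.1, this proves (1).

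### C.3 A Hard Target with a Small Ternary Network

We use simple tabulation hashing (see [17]). Let $b=\lceil(14/c)\log n\rceil$. Split $[n]$ into $q=\lceil n/b\rceil$ blocks $I_1,\dots,I_q$ of size at most $b$. Choose independent uniformly random tables $\tau_p:\mathbb B^{I_p}\to\mathbb B$, and set
$$
f(x)=\prod_{p=1}^q\tau_p(x_{I_p}).
$$

Fix a cell $\Gamma$ with $|\Gamma|>2^{cn}$. Call a value of a block *rare* if it is taken by at most a fraction $2^{-cb/2}\le n^{-7}$ of $\Gamma$. Each block has at most $2^{cb/2}$ values that are not rare. For large $n$, the number of points of $\Gamma$ with no rare block is therefore at most $2^{c(n+b)/2}\le|\Gamma|/n$.

Let $\Gamma_p$ be the set of points of $\Gamma$ whose first rare block is $p$. Conditionally on the other tables,
$$
\frac1{|\Gamma|}\sum_{x\in\Gamma_p}f(x)=\sum_v\zeta_v\,\tau_p(v),\qquad |\zeta_v|\le n^{-7},\qquad \sum_v|\zeta_v|\le1 .
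$$
By Hoeffding's inequality, this sum exceeds $n^{-2}$ in absolute value with probability at most $2e^{-n^3/2}$.

Take a union bound over the $q$ blocks, the at most $2^{3n^2}$ first layers, and their at most $2^n$ cells. We obtain a single choice of tables for which
$$
\Big|\sum_{x\in\Gamma}f(x)\Big|\le\frac{2|\Gamma|}{n}
$$
for every cell $\Gamma$ of size above $2^{cn}$ of every Boolean layer with at most $(1+c)n$ neurons.

Let $g$ be any $\mathbb B$-valued function of the output of such a layer. It is constant on cells, and Theorem 3.4 bounds the number of inputs in the remaining cells. Hence
$$
\mathbb P\big(g(U)=f(U)\big)\le\frac12+\frac{(1+o(1))C_n}{2^{n+1}}+\frac1n=\frac12+\frac{\sqrt{2/\pi}+o(1)}{\sqrt n}.
$$
Together with C.1, this proves (2).

Finally, up to negation, $f$ is the XOR of at most $q2^b=n^{O(1)}$ indicators of the form $[x_{I_p}=v]$. A ternary network can copy $x$ through every layer and accumulate this XOR with two extra neurons. One layer holds the running value $a$ and the next indicator $e$. The following layer holds $a\wedge\neg e$ and $\neg a\wedge e$. The layer after that takes their OR as the new $a$ and computes a new $e$. The output neuron applies the final negation if needed.

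This network has width $n+2$ and polynomial depth, which proves (3). Every function is an XOR of point indicators, so the same construction also shows that ternary networks of width $n+2$ compute every function on $\mathbb B^n$. ∎
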